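# Edge-connectivity augmentation with partition constraints over parity families and for local requirements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given a graph, a partition of its vertices into at least two classes, and a proper function $R$. We want to add as few edges as possible, each joining two different classes, so that at least $R(X)$ edges leave every vertex set $X$. Suppose that no connected component $C$ has $R(C)=1$. We show that a solution with $\mathrm{opt}+O(\sqrt{\mathrm{opt}})$ edges can be found in time polynomial in the size of the graph and the largest requirement. The hidden constant is absolute. Under the same assumption, this gives approximation schemes for partition constrained augmentation of minimum $T$-cuts, of symmetric parity families and of local edge-connectivity.

*Keywords:* Parity families; Partition constraints; Local edge-connectivity augmentation; Splitting off

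## 1. Introduction

Szigeti [11] solved the edge-connectivity augmentation problem over symmetric parity families in connected graphs, and with it the minimum $T$-cut augmentation problem. He also studied splitting off when only certain pairs of edges are allowed. That result provides one allowed pair, and needs all cuts of the family to have the same parity. Here we consider augmentation with restricted pairs and no parity assumption: the vertices are coloured, and each new edge must join two different colours.

For global edge-connectivity this problem was solved by Bang-Jensen, Gabow, Jordán and Szigeti [2], and their result was extended to symmetric crossing supermodular functions in [3]. In [2] the optimum exceeds a natural degree bound by at most one. For local edge-connectivity the optimum can be $3/2$ times that bound, because of parity obstructions (see Section 7). The local problem was studied by Végh [12] and Yung [13], whose additive errors grow with the largest requirement.

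Our main result (Theorem 3) is an asymptotically optimal algorithm for any number of colours and for proper requirement functions. These include symmetric parity families and arbitrary local requirements. The algorithm adds $\mathrm{opt}+O(\sqrt{\mathrm{opt}})$ edges, and is polynomial when requirements are written in unary. We assume that no component of the graph has requirement exactly one. This holds for every connected graph, and for every graph if no requirement equals one. We do not determine the complexity of finding an exact optimum.

We start with Frank's method [5] and split off allowed pairs as long as possible. If this stops early, the most deficient cuts are governed by a single flow problem. Comparison with an optimal solution then yields an improvement along a bounded number of trails. As in Hopcroft and Karp [8], the square root appears because most of the available trails are short.

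Sections 2 and 3 contain definitions and tools. Section 4 describes the graphs in which no allowed splitting off exists. Section 5 shows that in such a graph the requirement is modular on a lattice containing all nearly most deficient cuts. The augmentation theorem is proved in Section 6 and applied in Section 7.

## 2. Definitions

Graphs may have parallel edges, and parallel edges may be added. For vertex sets $X,Y$ of a graph $H=(U,E)$, let $d_H(X)$ be the number of edges leaving $X$. Let $d_H(X,Y)$ count the edges between $X-Y$ and $Y-X$, and $\overline d_H(X,Y)$ those between $X\cap Y$ and $U-(X\cup Y)$. We have

$$d_H(X)+d_H(Y)=d_H(X\cap Y)+d_H(X\cup Y)+2d_H(X,Y),\tag{1}$$
$$d_H(X)+d_H(Y)=d_H(X-Y)+d_H(Y-X)+2\overline d_H(X,Y).\tag{2}$$

A function $R:2^U\to\mathbb Z_+$ is **proper** if $R(\emptyset)=0$, $R(X)=R(U-X)$, and $R(X\cup Y)\le\max\{R(X),R(Y)\}$ for disjoint $X,Y$. Equivalently, $\{X:R(X)\ge k\}$ is a symmetric parity family for every $k\ge1$. There are two main examples. One takes the value $k$ on a symmetric parity family and $0$ elsewhere. The other is $R(X)=\max\{r(u,v):u\in X,\ v\notin X\}$ for local requirements $r$. In algorithms, $R$ is given by a value oracle. The definition implies that

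$$R(X\triangle Y)=R(X)\quad\text{if } R(Y)<R(X)\text{, and } Y\subseteq X \text{ or } Y\cap X=\emptyset.\tag{3}$$

The **deficiency** of $X$ is $g_H(X):=R(X)-d_H(X)$.

A **stub** is an edge from a vertex of $H$ to an extra vertex $s$. For a set $\Omega$ of stubs, $\Omega(X)$ is the number of its members with an end in $X$. Put $h(X):=\Omega(X)-g_H(X)$. Proper functions are skew-supermodular, so for all $X,Y$ at least one of the following holds:

$$h(X)+h(Y)\ge h(X\cap Y)+h(X\cup Y)+2d_H(X,Y),\tag{4}$$
$$h(X)+h(Y)\ge h(X-Y)+h(Y-X)+2\overline d_H(X,Y)+2\Omega(X\cap Y).\tag{5}$$

With $\Omega=\emptyset$ this applies to $-g_H$. We say that $\Omega$ **covers** if $h\ge0$. In that case $X$ is **tight** if $h(X)=0$, and **dangerous** if $h(X)\le1$. **Splitting off** two stubs replaces them by an edge between their ends. The pair is **admissible** if the remaining stubs still cover, that is, if no dangerous set contains both ends.

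We call $R$ **linking** for $(H,\Omega)$ if $R(X)\ge2$ whenever $d_H(X)=0$ and both $X$ and $U-X$ contain a stub. This property survives splitting off and contraction. Suppose that it holds, that $\Omega$ covers and that $|\Omega|$ is even. Then $d_H(X)+\Omega(X)\ge2$ for every $X$ containing a stub. Consequently, if $X_1,\dots,X_j$ are disjoint, pairwise non-adjacent, and each contains a stub, then

$$h(X_1\cup\dots\cup X_j)\ge2(j-1).\tag{6}$$

## 3. Preliminaries

For an edge $e$ of a tree on $U$, let $U_e$ be one side of its fundamental cut. The first lemma is Lemma 1 of [11], applied to the family $\{Y:R(Y)\ge R(X)\}$.

**Lemma 1** (Szigeti [11]). *If $R$ is proper and $R(X)>0$, then every tree on $U$ has an edge $e$ leaving $X$ with $R(U_e)\ge R(X)$.*

Hence the maximum deficiency can be computed, and covering can be tested, with a Gomory–Hu tree; see also [7]. The next result follows from Mader's theorem by applying Lemma 2 of [11] to each family $\{X:R(X)\ge k\}$.

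**Theorem 1** (Mader [9], Szigeti [11]). *Let $R$ be proper. If $\Omega$ covers, $|\Omega|$ is even and no stub is a cut edge, then all stubs can be split off by a sequence of admissible splittings.*

For the next two statements let $G=(V,E)$ be a graph and $R$ a proper function on $V$. A **minimal vector** is a minimal $m\in\mathbb Z_+^V$ with $m(X)\ge g_G(X)$ for all $X$.

**Theorem 2** (Frank [5], see also [1]). *The minimal vectors are the integer points of an integral base polyhedron. One can find in polynomial time a subpartition $\mathcal W$ of $V$ such that every minimal vector $m$ vanishes outside $\bigcup\mathcal W$ and satisfies $m(W)=g_G(W)>0$ for all $W\in\mathcal W$.*

**Claim 1.** *Let $W\in\mathcal W$ be partitioned into $W_1,W_2,W_3$, and put $c(m):=(m(W_1),m(W_2),m(W_3))$. Let $m,m^*$ be minimal vectors. Let $c'$ be an integer vector with sum $g_G(W)$ that lies coordinatewise between $c(m)$ and $c(m^*)$. Then there is a minimal vector $m'$, equal to $m$ outside $W$, with $c(m')=c'$ and $\|m'-m\|_1\le2\|c'-c(m)\|_1$.*

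**Proof.** It suffices to move one unit from a part $W_i$ with $m(W_i)>c'_i$ to a part $W_j$ with $m(W_j)<c'_j$. Comparison with $m^*$ shows that some base exchange moves a unit out of $W_i$, and some base exchange moves a unit into $W_j$. Exchanges stay inside $W$. If none goes directly from $W_i$ to $W_j$, then these two exchanges pass through the third part. They form an exchange path without a shortcut, so they can be made simultaneously. □

We also need to select a bounded number of changes that together satisfy a few linear inequalities.

**Claim 2.** *For all $n,B$ there is an $N$ with the following property. Let $u,z_1,\dots,z_q\in\mathbb Z^n$ satisfy $u\le\mathbf 1$, $\|z_i\|_\infty\le B$ and $u+\sum_i z_i\le0$. Then $u+\sum_{i\in I}z_i\le0$ for some $I$ with $|I|\le N$.*

**Proof.** Write $u=u^+-u^-$ as the difference of its positive and negative parts. Consider the integer solutions of $\sum_z a_zz+w=-u^+$ with $a\ge0$, where $z$ ranges over $\{-B,\dots,B\}^n$. The multiplicities of the $z_i$ give a solution with $w\ge-u^-$. Take a solution that lies coordinatewise between it and $0$ and is minimal in this order. It still has $w\ge-u^-$, so $u+\sum_z a_zz\le0$. By Dickson's lemma there are finitely many minimal solutions for each of the $2^n$ possible vectors $u^+$. □

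## 4. Splitting off

Throughout this section $\Omega$ is a set of $2t$ stubs that covers, and $R$ is proper and linking for $(H,\Omega)$. We write $g$ for $g_H$. We begin with two kinds of stubs. The treatment of dangerous sets follows Frank [6].

**Lemma 2.** *Let $t\ge4$ and let $\Omega$ be divided into two sides of size $t$. Suppose that no pair of stubs from different sides is admissible. Then the admissible pairs form a connected graph on each side. Moreover, some set has deficiency $t/2$, and one side $\Sigma$ satisfies*

$$g(X)\le\Sigma(X)+1\quad\text{for all }X.\tag{7}$$

**Proof.** Let $T$ be tight. By (4) and (5), every $X$ satisfies $h(X\cup T)\le h(X)$ or $h(X-T)\le h(X)-2\Omega(X\cap T)$. So contracting $T$ does not change which pairs are admissible. For any $\Sigma\subseteq\Omega$, the function $\Sigma-g$ is at least as large on the subsets of $T$ as on $T$. The same uncrossing therefore shows that contraction does not change its minimum. We may thus assume that nonempty tight sets are single vertices.

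Since $h(U-X)\ge0$, we have

$$h(X)\ge2\Omega(X)-2t.\tag{8}$$

In particular, a dangerous set contains at most $t$ stubs. By (4) and (5), two distinct maximal dangerous sets $D,D'$ with a common stub satisfy one of the following.

(a) $D\cap D'$ is a tight vertex, $d_H(D,D')=0$ and $h(D\cup D')=2$.

(b) $D-D'$ and $D'-D$ are tight vertices, $\Omega(D\cap D')=1$ and $\overline d_H(D,D')=0$.

For a stub at a vertex $v$, take a minimal family $D_1,\dots,D_n$ of maximal dangerous sets that contain $v$ and together contain the opposite side. Then $2\le n\le t$, and each $D_i$ contains a stub of the opposite side that lies in no other member.

Suppose that $D_1,D_2$ satisfy (b). A third member would consist of a part inside $D_1\cap D_2$ and a part outside $D_1\cup D_2$, contradicting (6). So in this case the opposite side lies on two vertices.

Otherwise all pairs satisfy (a), and we call $S:=\bigcup D_i$ the *star* of the stub. The sets $C_i:=D_i-v$ are disjoint and pairwise non-adjacent. We claim that $h(D_1\cup\dots\cup D_j)\le j$. This holds for $j\le2$. For $j\ge3$, uncross $D_1\cup\dots\cup D_{j-1}$ with $D_j$. Inequalities (5) and (6) would give $j\ge2(j-2)+2$, so (4) holds and proves the claim. Thus $h(S)\le n$. By (8), $S$ contains at most $n/2$ stubs of the side of our stub.

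*Some vertex carries at least $t/2$ stubs of one side.* To see this, we may assume that all stubs of the first side have stars. Each star contains at most $t/2-1$ other stubs of that side. By counting pairs, there are two of these stubs, at $v$ and $v'$, whose stars satisfy $v'\notin S$ and $v\notin S'$. Let $S$ have the larger number $n$ of members. Both stars contain the whole second side. Inequality (4), with (6) and (8), would give $2n\ge2(n-1)+4$. So (5) holds, with equality. It follows that $S-S'=\{v\}$ and $S'-S=\{v'\}$, that $S\cap S'$ contains no stub of the first side, and that $\overline d_H(S,S')=0$.

Suppose that a stub of the first side lies outside $\{v,v'\}$. Take a maximal dangerous set $D$ containing it and a stub of the second side. By (6), $D$ contains $v$ or $v'$. Then $D$ shares two vertices carrying stubs with a member of one of the two families, so neither (a) nor (b) holds. Hence the first side lies on $v$ and $v'$.

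Now let $v$ carry at least $t/2$ stubs of a side $\Sigma$, and let $\Sigma'$ be the other side. As $t/2\ge2$, case (b) cannot occur at $v$, so there is a star $S$. The bound above forces $n=h(S)=t$ and $\Sigma(S)=\Sigma(v)=t/2$. Each $C_i$ contains exactly one stub of $\Sigma'$. Also $U-S$ is tight, so it is a vertex $v'$. Since $v$ is tight, $g(v)=t/2$.

We show by downward induction that $h(X)\ge\Sigma'(X)$ whenever $v\in X\subseteq S$. This is true for $X=S$. Otherwise choose $D_i\not\subseteq X$ and uncross it with $X$.

- If (5) holds, then $h(X)\ge t-1+2\Sigma'(X\cap D_i)\ge\Sigma'(X)$.
- If (4) holds, then $h(X)\ge\Sigma'(X\cup D_i)-1+h(X\cap D_i)\ge\Sigma'(X)$. Here we use that $X\cap D_i$ is not tight if it contains the stub of $C_i$.

Thus $g(X)\le t/2=\Sigma(X)$ for all sets separating $v$ and $v'$. By (6) and symmetry, all other sets have $g(X)\le1$. This proves (7). These bounds also show that any two stubs of $\Sigma'$ form an admissible pair, as does any stub at $v$ with any stub at $v'$. □

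We now pass to any number of colours. Coloured stubs are **balanced** if no colour appears on more than half of them.

**Lemma 3.** *Let $t\ge8$ and let $\Omega$ be balanced. Suppose that no admissible pair of different colours leaves a balanced set when it is removed. Then $\Omega$ has two sides of size $t$, with no colour in common, to which Lemma 2 applies.*

**Proof.** If a colour appears $t$ times, take its stubs as one side. Suppose that no colour does. Then every admissible pair is monochromatic. By Theorem 1, $\Omega$ can be split off completely in monochromatic pairs.

Choose a set of colours that together appear on $q$ stubs, where $t/2\le q<t$. The number $q$ is even, and at least two colours are not chosen. Split off some of the above pairs among the unchosen colours, until $q$ such stubs remain and two of these colours are still present. By Lemma 2, the admissible pairs form a connected graph on these $q$ stubs. So some admissible pair has two colours, a contradiction. □

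## 5. A lattice of deficient sets

A **lattice** on $U+x+y$ will mean a nonempty family of sets containing $x$ and not $y$ that is closed under union and intersection. It is described by its **arcs**: $uv$ is an arc if every member containing $u$ contains $v$. In particular, all pairs $ux$ and $yu$ are arcs. We extend $R$ by ignoring the new vertices $x$ and $y$.

**Lemma 4.** *Let $R$ be proper, let $\delta:=\max_X g_H(X)\ge40$, and let $\Sigma$ be a set of at most $2\delta$ stubs satisfying (7). One can find in polynomial time the arcs of a lattice $\mathcal L$ with the following properties.*

(i) *$R$ is modular and greater than $2$ on $\mathcal L$.*

(ii) *If $g_H(X)\ge\delta-\delta/30$, then $X+x\in\mathcal L$ or $(U-X)+x\in\mathcal L$.*

**Proof.** Fix a set $X_0$ of deficiency $\delta$. Put $L:=\lfloor\delta/2\rfloor$, $D:=\delta-L$ and $K:=\delta/10+2$. Then $2L>K$ and $D>3K+1$. Construct $H^+$ from $H$ by attaching the stubs of $\Sigma$ in $X_0$ to $x$, attaching the other stubs of $\Sigma$ to $y$, and adding $L$ edges $xy$. Write $d$ for degrees in $H^+$. In $H^+$, a set separating $x$ and $y$ has deficiency at most $D$. By (7), every other set has deficiency at most $1$.

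Take a Gomory–Hu tree of $H^+$. For a tree edge $e$, let $c_e$ and $r_e$ be the degree and the requirement of its fundamental cut. Number the edges of the $x$–$y$ path in order, and let $S_i\ni x$ be the side defined by edge $i$. Edges off the path satisfy $r_e\le c_e+1$.

A set $Z$ has *position* $i$ if it contains the same path vertices as $S_i$. It is *near* if, in addition,
$$r_i-c_i\ge D-K\quad\text{and}\quad d(Z)\le c_i+K.$$
Let $\mathcal L$ be the lattice generated by the near sets. Its arcs can be found by minimum cut computations.

To prove (ii), let $g_H(X)\ge\delta-\delta/30$. After complementing $X$ if necessary, (4) holds for $-g_H$, $X$ and $X_0$. Then $X\cap X_0$ and $U-(X\cup X_0)$ both have deficiency at least $\delta-\delta/30$. By (7), $\Sigma(X\triangle X_0)\le\delta/15+2$. Hence $Z:=X+x$ satisfies $R(Z)-d(Z)\ge D-K$. By Lemma 1, some tree edge $e$ leaving $Z$ has $r_e\ge R(Z)$. It follows that $r_e-c_e\ge D-K$, so $e$ lies on the path. Also $d(Z)\le r_e-D+K\le c_e+K$.

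Suppose that some path edge $j$, directed towards $y$, enters $Z$. Both $S_j-Z$ and $Z-S_j$ separate the ends of $j$, and one of them separates the ends of $e$. By (2), $d(Z)+c_j\ge c_e+c_j+2L$, a contradiction. So $Z$ has position $e$ and is near.

To prove (i), note that intersection takes the smaller of two positions and union the larger. So it suffices to show that $R(Z)=r_i$ for every $Z\in\mathcal L$ of position $i$. Some near set has position $i$, and hence $r_i>c_i+2K+1$. Delete the tree edges with $c_e\le c_i+2K$, and call the components *blocks*. No set of degree at most $c_i+2K$ divides a block.

We claim that $Z$ divides no block $Q$. By symmetry assume that $Q\subseteq S_i$. Let $Z'$ and $Z''$ be near sets, the first of position less than $i$ and the second of position at least $i$. A set of position $j$ has degree at least $c_j$, so (1) gives
$$d(Z''\cap S_i)\le c_i+K,\qquad d(Z'\cup(Z''\cap S_i))\le c_i+2K.$$
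The first inequality shows that no such $Z''$ divides $Q$. If all of them contain $Q$, then so does $Z$, since $Z$ contains an intersection of such sets. If one of them is disjoint from $Q$, the second inequality shows that no $Z'$ divides $Q$ either. The claim follows.

Therefore $Z\triangle S_i$ is a union of blocks disjoint from the path. The complement of such a block is a disjoint union of sides of deleted edges off the path. Its requirement is thus at most $c_i+2K+1<r_i$. By (3), $R(Z)=R(S_i)=r_i$. □

## 6. Augmentation

Let the vertices of $G=(V,E)$ be coloured with at least two colours. A **solution** is a set $F$ of new edges, each joining different colours, such that $d_{G+F}\ge R$. Let $\mathrm{opt}$ be the minimum size of a solution.

**Theorem 3.** *Let $R$ be proper, and suppose that $R(C)\ne1$ for every connected component $C$ of $G$. A solution with at most $\mathrm{opt}+c\sqrt{\mathrm{opt}}$ edges can be found in time polynomial in $|V|+|E|+\max R$. Here $c$ is an absolute constant.*

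The proof takes place in an auxiliary graph $A$. Take $\mathcal W$ from Theorem 2. We may assume that it is nonempty. Contract each $W\in\mathcal W$, and call the resulting vertex set $V_0$. Attach $g_G(W)$ new leaves, called **ports**, to the vertex $W$. Choose a port $w_0$ and attach two further leaves, called **hubs**, to it. Give the hubs two different colours that occur in $G$. The requirement of a set in $A$ is that of the subset of $V$ represented by its vertices in $V_0$.

No component of $A$ has exactly one port. Indeed, such a component would represent a union $C$ of components of $G$ with $m(C)=1$ for a minimal vector $m$. Our hypothesis then gives $R(C)=0$. If $W\subseteq C$ is the member of $\mathcal W$ in it, (3) gives $g_G(C-W)=g_G(W)=1$, although $m(C-W)=0$.

In each component with a port, choose one contracted member of $\mathcal W$ as a root. Raise the requirement of every set separating two roots to at least $2$. The new function is proper, and we still call it $R$. Each root has edge-disjoint paths to two ports. Hence one stub at every port covers, and $R$ is linking for stubs at ports and hubs. Values greater than $2$ are original values.

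Fix an integer $\gamma$. A **state** consists of the following data.

- A minimal vector $m$ and, for each $W\in\mathcal W$, a bijection between the ports at $W$ and the units of $m$ in $W$. A port takes the colour of its unit.
- At most $2\gamma$ stubs: one at $w_0$, one or two at each other port, and any number at the hubs. A stub has the colour of its vertex.
- A set $P$ of disjoint pairs of stubs, each pair having two colours.

We require that, for every colour $i$,

$$\#\{\text{stubs of colour }i\}+\#\{\text{pairs of }P\text{ without colour }i\}\le\gamma.\tag{9}$$

We regard the pairs as edges and call the unpaired stubs **free**. Condition (9) says that each colour appears on at most $\gamma-|P|$ free stubs. The deficiency of the state is $\delta:=\max_X g_{A+P}(X)$. A state is **blocked** if it has $2\gamma$ stubs, its free stubs cover in $A+P$, and no admissible pair can be added to $P$ to give another state.

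**Lemma 5.** *Every state can be turned into a blocked state in polynomial time without increasing its deficiency.*

**Proof.** While there are fewer than $2\gamma$ stubs, at most one colour has equality in (9), so we can add a stub at one of the hubs.

Next dissolve pairs as long as the deficiency remains $\delta$. Now every pair leaves a set of deficiency $\delta$. Define $h$ using the free stubs. Suppose that its minimum is negative, and let $X$ be a minimal minimizer. All the stubs together cover in $A$, so $X$ contains a pair. This pair leaves a set $S$ of deficiency $\delta$. Uncrossing with $S$ shows that $X\cap S$ or $X-S$ has deficiency at least that of $X$. This contradicts the choice of $X$.

So the free stubs cover. Finally add admissible pairs as long as possible. □

The next lemma is the main step.

**Lemma 6.** *There are absolute constants $c_0,c_1$ with the following property. If $\gamma-c_0\sqrt\gamma\ge\mathrm{opt}$, then from a blocked state with $\delta\ge c_1\sqrt\gamma$ one can find in polynomial time a state of smaller deficiency.*

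**Proof.** The constants hidden in $O(\cdot)$ below are absolute and independent of $c_1$, which is chosen last.

Let $H:=A+P$ and $t:=\gamma-|P|$. Since the free stubs cover, $2t\ge\delta$. By Lemmas 2 and 3, they form two sides $\Sigma,\Sigma'$ of size $t\le2\delta$ with no common colour, and $\Sigma$ satisfies (7). Call a most frequent colour of $\Sigma$ *red*, a most frequent colour of $\Sigma'$ *blue*, and all other colours *grey*. We refer to red, blue and grey as the three *types*. Each grey colour has slack at least $t/2$ in (9).

Apply Lemma 4 to $H$. Enlarge the lattice by allowing ports and hubs to be added to or removed from its members, and call the result $\mathcal L$. Since $R$ ignores these vertices, (i) and (ii) remain true. There is an integer vector $b$ of sum zero, supported on $V_0+x+y$, with $b(Z)=R(Z)$ on $\mathcal L$.

*Step 1. Signs.* Give the arcs of $\mathcal L$ within $V_0+x+y$ infinite capacity, and give undirected edges capacity one. On $\mathcal L$ we have $d_H\ge b-\delta$. By the max-flow min-cut theorem, $H$ with these arcs carries an integer flow with net outflow $b-\delta(\chi_x-\chi_y)$.

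If a pair of $P$ carries flow, give its tail stub the sign $+1$ and its head stub the sign $-1$. All other stubs have sign $0$ and are called *unsigned*. Let $\tau(Z)$ be the sum of the signs in $Z$. Omitting $P$, we obtain a flow in $A$ and the arcs with net outflow
$$b-\delta(\chi_x-\chi_y)-\tau.$$
The total sign at a port is $0$ or $\pm1$, because the port is a leaf of $A$ or has only one stub.

For any collection of stubs with signs and types, let $n$ be their number and $a$ the number of signed ones. For $i\in\{\text{red},\text{blue}\}$, let $a_i$ and $u_i$ count the signed and the unsigned stubs of type $i$. Put
$$\varphi_i:=2a_i-a,\qquad\psi_i:=2u_i+a-2\gamma,\qquad\psi_0:=n-2\gamma.$$
In the current state these five numbers are nonpositive.

*Step 2. A target.* Let $F^*$ be an optimal solution, and choose a minimal vector $m^*\le d_{F^*}$. Regard $F^*$ as a set of edges on $V_0$, and move the ends counted by $m^*$ to the corresponding ports, one to each. The original requirements remain satisfied. At each $W$, assign these ends so that as many ports as possible keep their current type. By Claim 1, any subset of the resulting changes of type can then be realized by a minimal vector.

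Call the other ends of $F^*$ *virtual*. Make each of them red or blue so that no edge has two red or two blue ends. As in Step 1, take a flow in $A+F^*$ and the arcs with net outflow $b$, and let it give signs to the ends. Discard the unsigned virtual ends. Using the arcs into $x$ and out of $y$, move the positive virtual ends to $x$ and the negative ones to $y$.

Call this collection the *target*, and let $\tau^*$ be its sign vector. It comes with a flow in $A$ and the arcs with net outflow $b-\tau^*$. It satisfies $\varphi_i\le0$, and its three numbers $\psi$ are at most $-2(\gamma-\mathrm{opt})$.

*Step 3. Selecting changes.* We pass from the current collection to the target by the following operations.

- Delete a stub at a hub.
- Insert a virtual stub.
- *Flip* a port whose current and target total signs are opposite and nonzero: reverse the sign of its signed stub.
- *Replace* the stubs at a port by the target stub. If the port is to be flipped, the new stub inherits the total sign present at the time, so that flipping and replacing commute.

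We also use $\delta$ *gains at $x$* and $\delta$ *gains at $y$*. Each removes one unit of the term $\delta\chi_x$, or of $\delta\chi_y$, from the prescribed outflow. A flip changes the prescribed outflow by two and does not change any $\varphi$ or $\psi$. Every other operation changes the outflow by at most one and changes these numbers by $O(1)$.

Decompose the difference of the two flows conformally into unit paths and cycles, and assign the path ends to the operations that cause them. Join the two paths at each flip. This gives trails. An open trail comprises some flips and the two operations at its ends. Closed trails do not affect $\varphi$, $\psi$ or the gains, and we ignore them. A *piece* is an open trail, or an operation that does not change the outflow.

By conformality, any set of pieces can be applied while keeping a feasible flow. If it contains $n_x$ gains at $x$ and $n_y$ gains at $y$, the new signs $\tau'$ sum to $n_x-n_y$ and satisfy

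$$R(Z)-d_A(Z)-\tau'(Z)\le\delta-n_x\qquad(Z\in\mathcal L).\tag{10}$$

There are at most $2\gamma$ flips, so at most $2\sqrt\gamma$ trails have more than $\sqrt\gamma$ flips. Discard these trails. If $c_0$ and $c_1$ are large enough, applying all remaining pieces gives

$$|n_x-n_y|\le e,\quad\varphi_i\le e,\quad\psi_i\le-3e,\quad\psi_0\le0,\quad n_x\ge3e+1\tag{11}$$

for $i\in\{\text{red},\text{blue}\}$ and some nonnegative integer $e=O(\sqrt\gamma)$. Regard an increase of $e$ by one as another piece. Before any piece is applied, each inequality in (11) is violated by at most one, and each piece changes it by $O(1)$. By Claim 2, some $O(1)$ pieces already achieve (11). Apply only these. They contain $O(\sqrt\gamma)$ flips and $O(1)$ other operations.

Now unsign at most $e$ stubs to make the numbers of positive and negative stubs equal. Then $\varphi_i\le2e$. The two numbers $\varphi_i$ are even and have a nonpositive sum. While one is positive, unsign a positive and a negative stub of that type. Both exist, since the type has a majority among the signed stubs. Altogether we unsign at most $3e$ stubs, and we discard the virtual ones among them. Afterwards all $\varphi$ and $\psi$ are nonpositive, and the left side of (10) is at most $\delta-1$.

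Realize the new types of the ports by Claim 1. This changes the colours of only $O(1)$ ports.

*Step 4. Pairing.* Keep the pairs of $P$ whose stubs have not changed. Match the other $O(\sqrt\gamma)$ signed stubs, positive with negative. If a red–red pair occurs, then some signed pair has no red stub, because $\varphi_{\rm red}\le0$. Exchange their negative stubs. Treat blue–blue pairs in the same way. After $O(\sqrt\gamma)$ exchanges neither kind remains.

For $i\in\{\text{red},\text{blue}\}$, the left side of (9) is now
$$\gamma+\psi_i/2+\#\{\text{unsigned pairs without colour }i\}.$$
This has increased by at most $O(1)$, and $\psi_i\le0$. So dissolving $O(1)$ unsigned pairs restores (9) for red and blue.

Let $P_1$ be the set of old pairs still kept, and let $\sigma$ be the sign vector of the stubs in the new pairs. Define
$$p(Z):=R(Z)-d_{A+P_1}(Z)-\sigma(Z)\qquad(Z\in\mathcal L).$$
This function is supermodular. By (10) it is at most $\delta-1$. Moreover, $p(Z)\le g_H(Z-x)+O(\sqrt\gamma)$.

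*Step 5. Removing virtual stubs and monochromatic pairs.* We make $O(\sqrt\gamma)$ further changes, which preserve these three properties of $p$. They use free stubs at vertices not affected by Step 3.

The sets with $p(Z)=\delta-1$ are closed under union and intersection. Call a stub of $\Sigma$ an *available tail* if it is still unused and lies in all these sets. Call it an *available head* if it is still unused and lies in none. Apply (7) to the smallest of these sets and to the complement of the largest. This shows that there are at least $t/2-O(\sqrt\gamma)$ stubs of each kind, and that all but $O(\sqrt\gamma)$ stubs of $\Sigma$ are available. The same is clear if there is no such set.

Replacing the positive stub of a new pair by an available tail increases $p$ by at most one, and only on sets that miss this tail. So $p\le\delta-1$ is preserved. The same holds for negative stubs and available heads.

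First treat the $O(1)$ virtual stubs. Delete each one and use an available stub in its place, a red one if possible. If the virtual stub was blue, also subdivide its pair as follows. Take a free stub of $\Sigma'$ not at $w_0$, a blue one if possible. If it is alone on a port, add a second stub there. Otherwise delete it and put two stubs on a hub that is not red. Route the pair through these two stubs, giving them opposite signs. This does not change $p$.

These changes do not increase the number of stubs. They create no red–red or blue–blue pair, since $\Sigma$ has no blue stub and $\Sigma'$ no red one. When the preferred colour is used, the left side of (9) for that colour does not increase. If the preferred colour cannot be used, then it appeared on at most $t/2+O(\sqrt\gamma)$ free stubs. In that case it had slack at least $t/2-O(\sqrt\gamma)$ in (9), which absorbs all our changes.

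There remain $O(\sqrt\gamma)$ monochromatic pairs, all new and all grey. A grey colour appears on at most half of $\Sigma$. So one stub of each such pair can be replaced by an available stub of another colour, and left free. This does not increase the left side of (9) for red or blue. Each grey colour had slack at least $t/2$, so it still satisfies (9). We have obtained a state.

Every new pair has one positive and one negative stub, so at least $\sigma(Z)$ of them leave $Z$. Hence each $Z\in\mathcal L$ has new deficiency at most $p(Z)\le\delta-1$. By Lemma 4(ii), every other cut had deficiency less than $\delta-\delta/30$. We removed only $O(\sqrt\gamma)$ edges, so for large $c_1$ these cuts also have deficiency at most $\delta-1$.

*Step 6. Finding the changes.* The algorithm does not know $F^*$. It enumerates the $O(1)$ operations other than flips, together with the $O(1)$ changes of $m$. There are polynomially many choices. For each, it looks for a feasible flow with the fewest flips. In this integer program a flow variable has two coefficients $\pm1$, and a flip is a $0$–$1$ variable with one coefficient $\pm2$. Integer programs with bounds on the variables, in which every column has absolute sum at most two, are solvable in polynomial time by Edmonds and Johnson [4]; see [10, Chapter 36]. The algorithm then carries out the remaining steps and tests the result. We have shown that some choice succeeds. □

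**Proof of Theorem 3.** Try $\gamma=1,2,\dots$ in turn. By polymatroid intersection, look for a minimal vector with at most $2\gamma$ units and at most $\gamma$ units of each colour. One exists if $\gamma\ge\mathrm{opt}$, and it gives a state with $P=\emptyset$. Apply Lemmas 5 and 6 alternately, and move to the next $\gamma$ if a step fails. Stop at the first blocked state with $\delta<c_1\sqrt\gamma$. This happens with $\gamma\le\mathrm{opt}+O(\sqrt{\mathrm{opt}})$. Since $\mathrm{opt}\le2|V|\max R$ and $\delta\le\max\{2,\max R\}$, the running time is polynomial. By Lemmas 2 and 3, the final number $2t$ of free stubs is $O(\sqrt\gamma)$.

Return to the original requirement and undo the contractions, attaching each port to the vertex of its unit of $m$. Every $W\in\mathcal W$ now has $h(W)=0$, and all its subsets have $h\ge0$. By (4) and (5), the minimum of $h$ is attained on a set that divides no member of $\mathcal W$. So the free stubs still cover.

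Identify each port with its vertex, and the hubs with vertices $z_1,z_2\in V$ of their colours. Replace each of the two hub edges by a path of at most two edges between different colours. Join every free stub to one of $z_1,z_2$ that has a different colour, and add $2t$ edges $z_1z_2$.

Consider a cut that does not separate $z_1$ and $z_2$. It receives an edge for each free stub on the side away from them. Any other cut receives at least $2t$ edges. So we have a solution, and it has at most $|P|+4t+4=\gamma+O(\sqrt\gamma)$ edges. □

## 7. Applications

If the solution of Theorem 3 has $O(1/\varepsilon^2)$ edges, an optimal solution can be found by enumeration. Otherwise it is already within a factor $1+\varepsilon$ of the optimum. For the two main examples of proper functions we obtain the following.

**Theorem 4.** *Let new edges be required to join different classes of a given partition with at least two classes, and let requirements be written in unary. Each of the following problems has a polynomial algorithm with additive error $O(\sqrt{\mathrm{opt}})$, and a polynomial time approximation scheme.*

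(a) *Augmenting the minimum cut over a symmetric parity family to $k$, if $k\ge2$ or the graph is connected. This includes the minimum $T$-cut augmentation problem.*

(b) *Local edge-connectivity augmentation, if no requirement equals $1$ or the graph is connected.* □

**Example.** Obstructions of the following kind, studied in [12], explain why Lemma 6 compares with an optimal solution and not with a degree bound. Let $G=K_{2,2q}$, with red vertices $x,y$ and blue vertices $v_1,\dots,v_{2q}$. Require $r(x,y)=3q$ and $r(x,v_i)=3$ for all $i$. A minimal vector has $q$ units at each of $x,y$ and one unit at each $v_i$. It has $2q$ units of each colour, so the degree bound of [2] is $2q$. A solution $F$ must add $n_i\ge1$ edges at each $v_i$. The number of edge-disjoint $x$–$y$ paths is then at most $\sum_i\lfloor(2+n_i)/2\rfloor\le\sum_i n_i=|F|$. Hence $\mathrm{opt}\ge3q$.
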